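# OPTIMAL RATES FOR CURRENT STATUS REGRESSION WITH AN ARBITRARY UNKNOWN DISTRIBUTION OF BOUNDED ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

With current status data, an event time is known only to precede or follow an inspection time. We study the model $Y=g(Z)+\varepsilon$, where $g$ lies in a known bounded class of polynomial sup-norm entropy and the independent error has an unknown distribution $F$. The error is bounded, and the inspection time has a conditional density bounded above and below on a window covering the range of $Y$. Neither $F$ nor the design has to be smooth.

One estimator recovers $g$, in $L_1$ and up to an additive constant, at a rate determined by an explicit interpolant of $F$. It comes with a confidence set that is valid in finite samples. For Hölder classes of smoothness $s$ in $q$ covariates, with covariate density bounded above and below, this is the local minimax rate around every such $F$. In that setting, the largest factor by which ignorance of $F$ must inflate the error has exact order $n^{s(s-q)_+/\{3(s+q)(2s+q)\}}$. The estimator is not computationally efficient.

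2020 Mathematics Subject Classification: 62N02, 62G08, 62C20.

Key words and phrases: AFT model, current status data, adaptation, local minimax rate.

## 1. Introduction

In many studies each subject is examined once, and the examination shows only whether an event has already happened. Tumor onset in animal experiments and infection in partner studies are familiar examples. Let $Y$ be the event time, possibly on a transformed scale, $T$ the inspection time and $Z$ a covariate. We observe $n$ independent copies of $(T,\Delta,Z)$, where $\Delta=1\{Y\le T\}$. The accelerated failure time (AFT) model states that

$$Y=g_0(Z)+\varepsilon,\qquad\text{so that}\qquad P(\Delta=1\mid T,Z)=F(T-g_0(Z)), \tag{1}$$

where $F$ is the unknown distribution function of $\varepsilon$.

For linear $g_0$, Shen [16] uses sieves, and Ma [13] proposes least squares jointly over the slope and all distribution functions. Groeneboom and Hendrickx [6] construct $\sqrt n$-consistent score estimators under smoothness conditions. Ma closes by asking for a corresponding theory when $g_0$ is nonparametric or partly linear, with a component in a Sobolev class.

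The entropy argument suggested there treats $(g_0,F)$ as one parameter. It cannot give more than the rate $n^{-1/3}$ of a monotone function, however smooth $g_0$ is. The same limit appears in Balabdaoui, Durot and Jankowski [1], and Ma and Kosorok [14] report such interference between the components of a related model. Honda [9], Xue, Lam and Li [20] and Horowitz and Mammen [10] obtain rates for nonparametric components under smoothness conditions on the error distribution or link. Such conditions hide a second issue: a rough $F$ can carry much more information about $g_0$ than a smooth one. How much of it can be used when $F$ has to be learned?

We answer this question under the boundedness and design conditions of Section 2.1.

1. We associate with each $F$ an interpolant $F_n$, which keeps the features of $F$ that $n$ observations can locate. For Hölder classes, estimating $g_0$ with an unknown error distribution near $F$ is as hard, up to constants, as estimating it with the *known* error distribution $F_n$. One estimator attains this rate for all $F$.
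2. The estimator is taken from a confidence set whose coverage needs no condition on $F$ or the design, and whose size adapts to $F$.
3. For Hölder classes we find the exact worst-case price of not knowing $F$. It is bounded if and only if $s\le q$.

The closest work on adaptation concerns uncensored data. Baraud, Birgé and Sart [2] treat regression with unknown, possibly irregular errors, with bounds that add the complexities of the two unknown components. In (1), that addition is harmless when $s\le q$ but can be costly when $s>q$. For location estimation, Gupta, Lee and Price [7] attain a Fisher information smoothed at a single bandwidth. Compton and Valiant [5] study when the rate for a known distribution can be attained without knowing it. Here the relevant smoothing varies with location and is determined by $F$ itself.

Several ingredients are borrowed. Estimation by tests between net points is due to Le Cam [12] and Birgé [3]. Comparison of paired binary responses goes back to Han [8] and Manski [15]. Split-sample product statistics are used by Wasserman, Ramdas and Balakrishnan [19], and adaptive bisection by Birman and Solomjak [4].

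Section 2 gives the estimator, the information calculation and the results. Section 3 contains examples and Section 4 concluding remarks. All proofs are in the Appendix.

## 2. A Weighted Pairwise Test Estimator

### 2.1. Estimation

Let $Q$ be the law of $Z$. We use the following assumptions.

**(A1)** $\varepsilon$ is independent of $(T,Z)$. The function $g_0$ belongs to a known class $\mathcal G$ of measurable functions with values in $[-1,1]$. For each $\tau>0$, $\mathcal G$ contains a finite sup-norm $\tau$-net $\mathcal G_\tau$, of size $N(\tau)$.

**(A2)** Given $Z$, $T$ has a density that is at most $\kappa$ everywhere and at least $1/\kappa$ on $[-3,3]$. The constant $\kappa$ is known.

**(A3)** $F(-1)=0$ and $F(1)=1$.

Condition A3 allows atoms and singular components. Since (1) identifies $g_0$ only up to a constant, we use the losses
$$d_p(g,g_0)=\inf_{c\in\mathbb R}\|g-g_0-c\|_{L_p(Q)}.$$

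We construct a set $\mathcal C\subset\mathcal G$ for a given $\alpha\in(0,1)$ and $n\ge4$. Draw three independent Poisson numbers with mean $n/6$, and take three disjoint subsamples of these sizes. If the sizes add up to more than $n$, put $\mathcal C=\mathcal G$.

Let $\mathcal T$ be the set of powers of two in $[1/n,1/4]$. For $g\in\mathcal G$ and $\tau\in\mathcal T$, fix $[g]_\tau\in\mathcal G_\tau$ within $\tau$ of $g$. A *dyadic interval* is $(-1,1]$ or a half-open interval obtained from it by repeated bisection.

For each $\tau\in\mathcal T$ and $g'\in\mathcal G_\tau$, put $U_i=T_i-g'(Z_i)$ and $B_b=(b\tau,(b+1)\tau]$ for $b\in\mathbb Z$, and carry out three steps.

*Step 1: locate the steep parts of $F$.* For dyadic $I$ with $\tau\le|I|\le1/2$, call the translates $I\pm2|I|$ its *flanks*. Let $\hat p_I^\pm$ be the mean of $\Delta_i$ over the members of the first subsample with $U_i\in I\pm2|I|$, or zero if there are none. Set
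$$\hat\sigma_I=\sqrt{n|I|}\,\Big(\arcsin\sqrt{\hat p_I^+}-\arcsin\sqrt{\hat p_I^-}\Big)_+ .$$
For $|I|\ge1$ set $\hat\sigma_I=\infty$. A dyadic $I$ with $|I|\ge\tau$ is *retained* if
$$\hat\sigma_{I'}\ge\lambda:=7+50\sqrt\kappa\quad\text{for every dyadic }I'\supsetneq I.$$
Put $\gamma_I=\tau/|I|$ if $|I|>\tau$, and $\gamma_I=\hat\sigma_I$ if $|I|=\tau$.

*Step 2: form weights.* Among members of the second subsample with $U_i\in I$, count those with $\Delta_i=1$ and those with $\Delta_i=0$. Let $M_I$ be one plus the smaller count. For $B_b\subset(-1,1]$ define
$$w_b=\min\Big\{1,\ \max_{I\supset B_b,\ I\text{ retained}}\gamma_I/\sqrt{M_I}\Big\}. \tag{2}$$

*Step 3: test.* For $g\in\mathcal G_\tau$ and $c\in\tau\mathbb Z\cap[-2,2]$, let
$$H=\{g-g'\ge c+9\tau\},\qquad L=\{g-g'\le c\}.$$
For each $B_b\subset(-1,1]$, pair members $i$ of the third subsample having $Z_i\in H$ and $U_i\in B_{b+3}$ with members $j$ having $Z_j\in L$ and $U_j\in B_{b-3}$. Pair them in order of appearance until one group is exhausted. For $\rho\in\mathcal T$, compute
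$$e=\prod_b\ \prod_{\text{pairs }(i,j)\text{ for }b}\{1+\rho w_b(\Delta_i-\Delta_j)\}. \tag{3}$$
Compute (3) also with all $w_b=1$.

Reject $g\in\mathcal G_\tau$ if $e\ge10n^3N(\tau)/\alpha$ for some $g'$, $c$, $\rho$ and either choice of weights. Finally, let
$$\mathcal C=\{g\in\mathcal G:\ [g]_\tau\text{ is not rejected for any }\tau\in\mathcal T\}.$$
The estimator $\hat g$ is any member of $\mathcal C$ for $\alpha=1/n$, or any member of $\mathcal G$ if $\mathcal C$ is empty.

The functions $g$ and $g'$ order the two members of every pair in opposite ways. The weights concentrate the comparison where $F$ is seen to rise quickly.

### 2.2. Information calculation

Assume A3. Put $\phi=\arcsin\sqrt F$, and write $\phi(I)=\phi(r)-\phi(l)$ for $I=(l,r]$. If $F$ is known, the information about a shift of size $\tau$ is measured by
$$\omega^2(F,\tau)=\int\{\phi(u+\tau)-\phi(u)\}^2\,du .$$

Define
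$$\sigma_I^2=n|I|\,\phi(I)^2 .$$
This is the squared signal-to-noise ratio for detecting the rise of $F$ across $I$. Starting from $(-1,1]$, bisect every interval with $\sigma_I>1$. The process ends with a finite partition $\Pi$. Let $\phi_n$ be the linear interpolant of $\phi$ at the endpoints of $\Pi$, constant outside $[-1,1]$, and set
$$F_n=\sin^2\phi_n .$$
When $F$ is unknown, $\omega^2(F_n,\tau)$ takes the place of $\omega^2(F,\tau)$.

Let $\mathcal U_n(F)$ be the set of distribution functions that agree with $F$ at the endpoints of $\Pi$. It contains $F_n$, and all its members have the same partition and the same interpolant. We show in the Appendix that $|\Pi|\le Cn^{1/3}$. Since each cell has $\sigma_I\le1$, the set $\mathcal U_n(F)$ lies in an $L_2$ ball of radius $Cn^{-1/3}$ around $F$.

### 2.3. Inference

For $g\in\mathcal G$, let $\mu_g$ be a median of $g(Z)-g_0(Z)$. Put $D(\tau)=\log\{nN(\tau)/\alpha\}$ and $m_F=F(1)-F(-1)$.

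**Theorem 1** (Coverage and size)**.**

*(a) Under* A1 *alone, $P(g_0\in\mathcal C)\ge1-\alpha$.*

*(b) Assume* A1–A3*. For each $\tau\in\mathcal T$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$\sup_{g\in\mathcal C}Q\big(|g-g_0-\mu_g|\ge14\tau\big)\le C\eta^{-6}\frac{D(\tau)}{n\,\omega^2(F_n,\tau)}, \tag{4}$$
*where $C$ depends only on $\kappa$.*

*(c) Assume* A1*,* A2 *and $m_F>0$. Then (b) holds with denominator $n\tau^2m_F^2$.*

### 2.4. Asymptotic results

In this subsection $n\ge n_0$. The constants $n_0,c,C$ depend on $\kappa$ and $\mathcal G$, and in the linear case on $Q$. They never depend on $F$ or $g_0$.

Suppose that $\log N(\tau)\le A\tau^{-a}$ for $0<\tau\le1$, where $a>0$. Define $r_n(F)$ as the unique solution $r$ of
$$n\,\omega^2(F,r)=r^{-a}. \tag{5}$$

**Theorem 2** (Convergence rates)**.** *For every $\eta\in(0,1)$, each of the following holds with probability at least $1-\eta-1/n$.*

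*(a) Under* A1–A3 *and the entropy bound,* $d_1(\hat g,g_0)\le C\eta^{-6}r_n(F_n)$.

*(b) Under* A1*,* A2 *and the entropy bound, for any distribution $F$ on $\mathbb R$ with $m_F>0$,*
$$d_2(\hat g,g_0)\le C\eta^{-3}m_F^{-1}n^{-1/(2+a)}.$$

*(c) Assume* A1–A3*. Let $\mathcal G$ consist of the functions $\beta'z$, with $\beta$ in a ball of $\mathbb R^d$ and $z$ in a bounded set, and let $\operatorname{Cov}(Z)$ be nonsingular. If $n\omega^2(F_n,\tau_n)=1$, then*
$$\|\hat\beta-\beta_0\|\le C\eta^{-6}\tau_n\log n .$$

The same bounds hold for all members of $\mathcal C$ simultaneously.

In Ma's partly linear model, with bounded linear part and a bounded Sobolev ball of order $m$ on an interval, one may take $a=1/m$ by [4]. Part (b) then gives the rate $n^{-m/(2m+1)}$ for the regression function, with no smoothness or support condition on $F$. The slow rate for estimating $F$ is therefore not inherited by $g_0$.

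For optimality we add one assumption.

**(A4)** $\mathcal G$ is the unit ball of the Hölder space $C^s([0,1]^q)$, $s>0$, and $Q$ has a density between $1/\kappa$ and $\kappa$.

The entropy bound then holds with $a=q/s$ [18, Theorem 2.7.1]. The lower bounds below hold for each fixed design satisfying A2 and A4, even if the design is known.

**Theorem 3** (Local minimax rate)**.** *Assume* A1–A4*.*

*(a) If $F$ is known, the minimax rate is $r_n(F)$. That is, every estimator $\tilde g$ satisfies*
$$\sup_{g_0\in\mathcal G}P_{g_0,F}\{d_1(\tilde g,g_0)\ge c\,r_n(F)\}\ge1/7,$$
*and an estimator using $F$ satisfies the bound of Theorem 2(a) with $r_n(F)$.*

*(b) For every $F$, the minimax rate over $\mathcal G\times\mathcal U_n(F)$ is $r_n(F_n)$, in the same sense. It is attained by $\hat g$.*

In the linear model, the corresponding lower bound is of order $\tau_n$, so Theorem 2(c) is locally optimal within a factor $\log n$.

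The next result compares an estimator that does not know $F$ with one that does. Put
$$\Gamma_n=n^{\frac{s(s-q)_+}{3(s+q)(2s+q)}} .$$

**Theorem 4** (The price of not knowing $F$)**.** *Assume* A1–A4*.*

*(a) For every $F$, $r_n(F_n)\le C\,\Gamma_n\,r_n(F)$.*

*(b) For every estimator $\tilde g$ there are $g_0\in\mathcal G$ and $F$ satisfying* A3*, both possibly depending on $n$, such that*
$$P_{g_0,F}\{d_1(\tilde g,g_0)\ge c\,\Gamma_n\,r_n(F)\}\ge1/8 .$$

Thus the rate for known $F$ can be attained uniformly over all $F$ exactly when $s\le q$. For every $s$, the estimator $\hat g$ pays the smallest possible worst-case price, up to a constant.

## 3. Examples

We assume A1–A4 and keep $F$ fixed. The calculations use formula (9) of the Appendix.

*Finite Fisher information.* Suppose that $\phi$ is absolutely continuous with $\int\phi'^2<\infty$. Interpolation does not increase this integral, so $\omega^2(F_n,\tau)\asymp\tau^2$. The rate is $n^{-s/(2s+q)}$, which is the slowest possible.

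*An atom.* For $\tau\ge C/n$, the dyadic interval of length $\tau$ containing the atom has $\sigma_I^2\asymp n\tau$ and $\sigma_I>1$. Hence $\omega^2(F_n,\tau)\asymp\tau$. The rate is $n^{-s/(s+q)}$, as in boundary estimation [11], whatever the rest of $F$ may be.

*A singular component.* Let $F$ rise from $1/4$ to $3/4$ on $[-1/2,1/2]$ as a rescaled Cantor function, with $\phi$ Lipschitz on each side. Put $\nu=\log2/\log3$ and $\ell_n=n^{-1/(1+2\nu)}$. We have $\phi(I)\le C|I|^\nu$, and the Cantor set meets $O(\ell^{-\nu})$ dyadic intervals of length $\ell$. It follows that
$$\omega^2(F,\tau)\asymp\tau^{1+\nu},\qquad \omega^2(F_n,\tau)\asymp\tau^2\max(\tau,\ell_n)^{\nu-1}.$$
For known $F$ the rate is $n^{-s/\{(1+\nu)s+q\}}$. The local minimax rate agrees with it if $\nu s\le q$. If $\nu s>q$, it is the slower rate
$$n^{-\frac{2+\nu}{1+2\nu}\cdot\frac{s}{2s+q}} .$$

## 4. Concluding Remarks

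Under A1–A4, the local difficulty of current status regression is described by equation (5) with $F_n$ in place of $F$. Features of $F$ that the data can locate are fully useful. Finer features cannot be exploited uniformly.

The procedure searches over nets, and it needs the class $\mathcal G$ and the constant $\kappa$. The matching bounds require A3; without it we prove only Theorems 1(a), 1(c) and 2(b). In the partly linear model our rates concern the whole regression function, and we do not determine the optimal rate for its linear coefficient alone. We make no claim about the joint least squares estimator.

## Appendix

The subsample sizes add up to more than $n$ with probability at most $e^{-n/6}\le6/n$, and coverage is automatic on that event. We therefore analyze three independent Poisson samples, and add $6/n$ to the failure probabilities in the size bounds.

**Technical tools.** Assume A3. The function $\omega^2(F,\cdot)$ is continuous and nondecreasing. For integers $k\ge1$ and $0<\tau\le1$,
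$$k\,\omega^2(F,\tau)\le\omega^2(F,k\tau)\le k^2\omega^2(F,\tau),\qquad \tau^2/2\le\omega^2(F,\tau)\le3\tau. \tag{6}$$
For the first pair, write an increment as a sum of $k$ nonnegative increments. For the second, note that $\phi(u+\tau)-\phi(u)$ is at most $\pi/2$, has integral $\pi\tau/2$, and vanishes outside an interval of length 3.

For $u\in B_b$ we have $(u,u+\tau]\subset B_b\cup B_{b+1}$ and $(u,u+2\tau]\supset B_{b+1}$. With (6), this gives
$$\tfrac14\tau\sum_b\phi(B_b)^2\le\omega^2(F,\tau)\le4\tau\sum_b\phi(B_b)^2. \tag{7}$$

Let $0\le x\le y\le1$ and $\psi=\arcsin\sqrt y-\arcsin\sqrt x$. Since $\sin\psi=\sqrt{y(1-x)}-\sqrt{x(1-y)}$,
$$\sqrt{y(1-x)}\ge2\psi/\pi,\qquad y-x\ge(2\psi/\pi)\sqrt{y(1-x)}. \tag{8}$$

If $I'\subset I$, then $\sigma_{I'}^2\le\sigma_I^2|I'|/|I|$. For $\tau\in\mathcal T$, let $\Pi_\tau$ be constructed like $\Pi$, but with bisection also stopped at length $\tau$. Then
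$$J:=\sum_{I\in\Pi_\tau}\frac{\tau^2}{|I|^2}\sigma_I^2=n\tau\sum_b\phi_n(B_b)^2,\qquad J/4\le n\omega^2(F_n,\tau)\le4J. \tag{9}$$
At most $\min\{2/\ell,(\pi/2)\sqrt{n\ell}\}$ intervals of length $\ell$ are bisected. Summing over dyadic $\ell$ gives $|\Pi|\le Cn^{1/3}$.

Finally, let $\mathcal M$ be a finite family of dyadic intervals, and $\mathcal M_0$ the family of its minimal members. Summing over the ancestors of each minimal member gives
$$\sum_{I\in\mathcal M}|I|^{-2}\le\tfrac43\sum_{I\in\mathcal M_0}|I|^{-2}. \tag{10}$$
Apply this to $\{I:|I|\ge\tau,\ \sigma_I>1\}$. Its minimal members are disjoint unions of cells of $\Pi_\tau$. By Cauchy–Schwarz, $\sum\phi(I)^2/|I|$ increases under refinement. Therefore
$$\sum_{|I|\ge\tau,\ \sigma_I>1}\tau^2/|I|^2\le4J/3. \tag{11}$$

In the next two lemmas, fix $\tau\in\mathcal T$ and $g'=[g_0]_\tau$. The true index $T_i-g_0(Z_i)$ is then within $\tau$ of $U_i$. Put $p_b^-=F((b-1)\tau)$ and $p_b^+=F((b+2)\tau)$. For weights $w_b\in[0,1]$, with sums over $B_b\subset(-1,1]$, define
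$$S=n\tau\sum_bw_b(p_b^+-p_b^-),\qquad V=n\tau\sum_bw_b^2\,p_b^-(1-p_b^+).$$

**Lemma 1** (Power)**.** *Assume* A1 *and* A2*, and condition on weights used for $g'$ that are independent of the third subsample. Suppose that $S>0$, $\rho\in\mathcal T$ and $\rho V\le S/(1152\kappa^2)$. With probability at least $1-1/n$, the left side of (4) is at most $CD(\tau)/(\rho S)$.*

*Proof.* Fix $g\in\mathcal G_\tau$ and $c$. Let $\theta=\min\{Q(H),Q(L)\}$, and suppose that
$$\theta\ge\theta_0:=C_0D(\tau)/(\rho S),$$
where $C_0$ is large. Since $S\le3n\tau$, we have $\mu:=n\tau\theta/(6\kappa)\ge1$.

The groups used for pairing correspond to disjoint sets. Their sizes are therefore independent Poisson variables, each with mean at least $\mu$. For each $b$, one of the two means is at most $\kappa n\tau\theta/6$. Given the sizes, the responses are independent, with success probabilities $p^H\ge p_b^+$ and $p^L\le p_b^-$ in the two groups.

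For a pair, $\xi=\Delta_i-\Delta_j$ satisfies $E\xi=p^H-p^L$ and $E\xi^2=E\xi+2p^L(1-p^H)$. Use $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, and $\rho\le1/4$. This gives
$$E(1+\rho w_b\xi)^{-1}\le \exp(y_2-y_1),$$
where $y_1=\tfrac12\rho w_b(p_b^+-p_b^-)$ and $y_2=4\rho^2w_b^2p_b^-(1-p_b^+)$.

Let $n_b$ be the number of pairs and $y=y_2-y_1$, so that $|y|\le1/4$.

- If $y\ge0$, the Poisson upper bound gives $E\exp(yn_b)\le\exp(\kappa n\tau\theta y/3)$.
- If $y<0$, compare each group size with a sum of $\lfloor\mu\rfloor$ independent Poisson$(1)$ variables. This shows that $n_b$ stochastically dominates a Binomial$(\lfloor\mu\rfloor,1/3)$ variable. Hence $E\exp(yn_b)\le\exp(\mu y/12)$.

In both cases $\log E\exp(yn_b)\le n\tau\theta\{\kappa y_2-y_1/(72\kappa)\}$. By independence over $b$, the statistic (3) satisfies
$$\log E(1/e)\le\theta\Big(4\kappa\rho^2V-\frac{\rho S}{144\kappa}\Big)\le-\frac{\theta\rho S}{288\kappa}.$$
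By Markov's inequality, for large $C_0$ the function $g$ escapes rejection with probability at most $1/\{nN(\tau)\}$. So, with probability at least $1-1/n$, every net point having $\theta\ge\theta_0$ for some $c$ is rejected.

Work on this event, and assume $\theta_0<1/2$, since otherwise the claim is trivial. Take $g\in\mathcal C$ and put $v=[g]_\tau-g'$. Then $\|v-(g-g_0)\|_\infty\le2\tau$, and
$$\min\{Q(v\ge c+9\tau),Q(v\le c)\}<\theta_0\quad\text{for all }c\in\tau\mathbb Z.$$
For $c\notin[-2,2]$ this holds because one of the sets is empty. Choose the least $c\ge\mu_g+2\tau$. Then $Q(v\le c)\ge1/2$, and so
$$Q(g-g_0-\mu_g\ge14\tau)\le Q(v\ge c+9\tau)<\theta_0.$$
The greatest $c\le\mu_g-11\tau$ gives the same bound for the lower tail. ∎

**Lemma 2** (Learning the weights)**.** *Assume* A1–A3 *and $n\ge C/\eta$. With probability at least $1-\eta$, the weights (2) satisfy $S\ge c\eta^{5/2}J$ and $V\le CJ/\eta$.*

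*Proof.* All intervals in sums below are dyadic and have length at least $\tau$.

*Accuracy of Step 1.* Let $7I$ be $I$ together with three intervals of the same length on each side, and put $\bar\sigma_I=\sqrt{n|I|}\,\phi(7I)$. Observations in the right flank have true index in $7I$ and to the right of $I$. The left flank is symmetric. Hence, for $|I|\le1/2$,
$$\sigma_I-\zeta_I\le\hat\sigma_I\le\bar\sigma_I+\zeta_I, \tag{12}$$
where $\zeta_I$ is $\sqrt{n|I|}$ times the sum of the absolute estimation errors of the two angles.

For a binomial proportion $\hat p$ based on $m\ge1$ trials with $0<p<1$,
$$\sin\big|\arcsin\sqrt{\hat p}-\arcsin\sqrt p\big|\le|\hat p-p|/\sqrt{p(1-p)}.$$
The mean squared error of the angle is thus at most $\pi^2/\{2(m+1)\}$. This bound also holds when $m=0$ or $p\in\{0,1\}$. Each flank count is Poisson with mean at least $n|I|/(6\kappa)$, and a Poisson variable $X$ satisfies $E(1+X)^{-1}\le1/EX$. Therefore
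$$E\zeta_I^2\le120\kappa. \tag{13}$$

The flanks of a proper dyadic subinterval of $I$ lie between the flanks of $I$. So the variables $\hat\sigma_I$ along any nested chain are independent.

*The bound on $V$.* Each of the two counts defining $M_I$ is Poisson with mean at least
$$\frac{n\tau}{6\kappa}\sum_{B_b\subset I}p_b^-(1-p_b^+).$$
Bound the square of the maximum in (2) by a sum of squares. Since the first two subsamples are independent,
$$EV\le12\kappa\,E\sum_{I\text{ retained}}\gamma_I^2 . \tag{14}$$

Call $I$ *hot* if $|I|\ge1$ or $\bar\sigma_I>7$, and *cold* otherwise. Subintervals of cold intervals are cold. If $|I|\le1/2$ and $I$ is hot, one of the seven intervals forming $7I$ has $\sigma>1$. By (11), and since $\tau^2\le CJ$,
$$\sum_{I\text{ hot}}\tau^2/|I|^2\le CJ.$$
Intervals with $|I|=\tau$ and $\sigma_I>1$ belong to $\Pi_\tau$, so also
$$\sum_{I\text{ hot},\,|I|=\tau}\bar\sigma_I^2\le343\sum_{|I|=\tau,\ \sigma_I>1}\sigma_I^2\le343J.$$

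By (12) and (13), a cold interval has $P(\hat\sigma_I\ge\lambda)\le1/16$. Let $I_0$ be a maximal cold interval. Each of its $2^k$ descendants $k$ levels down is retained with probability at most $16^{-k}$. Thus
$$\sum_{I\subset I_0}P(I\text{ retained})\frac{\tau^2}{|I|^2}\le\frac{\tau^2}{|I_0|^2}\sum_{k\ge0}2^k4^k16^{-k}=\frac{2\tau^2}{|I_0|^2}.$$
The parent of $I_0$ is hot, so these terms also sum to at most $CJ$.

For $|I|=\tau$, the variable $\gamma_I$ is independent of the retention of $I$, and $E\gamma_I^2\le2\bar\sigma_I^2+240\kappa$. Here $\bar\sigma_I^2\le49$ if $I$ is cold. Combining these bounds with (14) gives $EV\le CJ$. Hence $V\le CJ/\eta$ with probability at least $1-\eta/2$.

*Detectable intervals carry enough information.* Let $\Lambda=C_1/\eta$, where $C_1\ge4\lambda^2$ is large. We may assume $n\ge\Lambda$, so that $\sigma^2_{(-1,1]}\ge\Lambda$. Let $\mathcal A$ be the family of minimal members of $\{I:|I|\ge\tau,\ \sigma_I^2\ge\Lambda\}$. For $I\in\mathcal A$, put $t_I=\tau^2/|I|^2$ if $|I|>\tau$, and $t_I=\sigma_I^2$ if $|I|=\tau$. We claim that
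$$J\le C\Lambda^2\sum_{I\in\mathcal A}t_I. \tag{15}$$

To see this, bisect only while $\sigma_I^2\ge\Lambda$ and $|I|>\tau$. The resulting partition is coarser than $\Pi_\tau$. A cell with $\sigma_I^2\ge\Lambda$ has length $\tau$, belongs to $\mathcal A$, and contributes $t_I$ to $J$.

Inside any other cell $I$, an interval with $\sigma>1$ is longer than $|I|/\Lambda$. The cells of $\Pi_\tau$ inside $I$ therefore have length at least $|I|/(2\Lambda)$. They contribute at most
$$2\Lambda n\tau^2\phi(I)^2/|I|\le2\Lambda^2\tau^2/|I|^2$$
to $J$. The parent of $I$ has $\sigma^2\ge\Lambda$, so (10) proves (15).

*The bound on $S$.* Call $I\in\mathcal A$ *good* if it is retained, $\gamma_I\ge\sqrt{t_I}/2$, and $M_I\le\Lambda EM_I$. Its ancestor $k$ levels up has $\sigma^2\ge2^k\Lambda$. By (12), (13) and Markov's inequality,
$$P(I\text{ is not good})\le\frac1\Lambda+\sum_{k\ge0}\frac{480\kappa}{2^k\Lambda}\le\frac\eta4 .$$
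With probability at least $1-\eta/2$, the good intervals therefore carry at least half of $\sum_{\mathcal A}t_I$.

For a good $I=(l,r]$, put $x=F(l-\tau)$ and $y=F(r+\tau)$. By (8) and $\sigma_I\ge1$,
$$EM_I\le1+\kappa n|I|\min(y,1-x)\le Cn|I|\,y(1-x).$$
Also $\sum_{B_b\subset I}(p_b^+-p_b^-)\ge y-x$. Using (8) again, the bins in $I$ contribute to $S$ at least
$$n\tau(y-x)\min\Big\{1,\frac{\gamma_I}{\sqrt{M_I}}\Big\}\ge c\min\Big\{\frac{\tau\sigma_I^2}{|I|},\ \frac{\gamma_I\tau\sigma_I}{\sqrt\Lambda\,|I|}\Big\}\ge c\Lambda^{-1/2}t_I .$$
The members of $\mathcal A$ are disjoint, so (15) gives $S\ge c\Lambda^{-5/2}J$. ∎

**Proof of Theorem 1.** (a) Consider a test of $g=[g_0]_\tau$ against any $g'$. In each pair, $U_i-U_j<7\tau$ and $(g-g')(Z_i)-(g-g')(Z_j)\ge9\tau$. Since $\|g-g_0\|_\infty\le\tau$, it follows that
$$T_i-g_0(Z_i)<T_j-g_0(Z_j).$$
No observation is used twice. Given the first two subsamples and the values of $(T,Z)$ in the third, the factors of (3) are thus independent and positive, with means at most one. Hence $Ee\le1$.

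At scale $\tau$ there are at most $10n|\mathcal T|N(\tau)$ tests of $[g_0]_\tau$, and $|\mathcal T|\le n$. Markov's inequality and a union bound prove (a).

(b) We may assume $n\ge C'\eta^{-6}$ for a large $C'$, since otherwise the right side of (4) exceeds one for a suitable $C$. On the event of Lemma 2, applied with $\eta/2$, Lemma 1 applies with some $\rho\in\mathcal T$ of order $\eta^{7/2}$. Then $\rho S\ge c\eta^6J$, and (9) gives (4). The total failure probability is at most $\eta/2+7/n\le\eta$.

(c) Unit weights give $S\ge n\tau m_F$ and $V\le2n$. Apply Lemma 1 with $\rho$ of order $\tau m_F$. If this would require $\rho<1/n$, or if $\eta<7/n$, the asserted bound is trivial. ∎

**Proof of Theorem 2.** By Theorem 1(a), $\hat g\in\mathcal C$ with probability at least $1-1/n$.

(a) Put $r=r_n(F_n)$. By (6),
$$cn^{-1/(1+a)}\le r\le Cn^{-1/(2+a)}. \tag{16}$$
Choose $\tau_0\in\mathcal T\cap[r,2r)$. Apply (4) at every scale $\tau_j=2^j\tau_0\le1/4$, with $\eta_j=\eta/\{2(j+1)^2\}$, and let $Q_j$ denote its left side. By (5) and (6), $n\omega^2(F_n,\tau_j)\ge2^jr^{-a}$. Since $|g-g_0-\mu_g|\le4$, every $g\in\mathcal C$ satisfies
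$$d_1(g,g_0)\le14\tau_0+14\sum_j\tau_jQ_j\le Cr+C\eta^{-6}r\sum_j(j+1)^{12}\big(2^{-ja}+r^a\log n\big).$$
The last sum has $O(\log n)$ terms and is bounded, by (16).

(b) Take $\tau_0\asymp n^{-1/(2+a)}$ and use Theorem 1(c) in the same way:
$$d_2^2(g,g_0)\le C\tau_0^2+\frac{C\eta^{-6}}{nm_F^2}\sum_j(j+1)^{12}(\tau_j^{-a}+\log n)\le C\eta^{-6}m_F^{-2}\tau_0^2 .$$

(c) Here $D(\tau)\le C\log n$ on $\mathcal T$. The variable $(\beta-\beta_0)'Z-\mu_g$ is bounded by $C\|\beta-\beta_0\|$ and has second moment at least $c\|\beta-\beta_0\|^2$. So its absolute value is at least $c'\|\beta-\beta_0\|$ with probability at least $c'$.

Take a power of two $\tau$ between $C_2\eta^{-6}\tau_n\log n$ and twice that number. By (6), for large $C_2$ we have $\tau\ge1/n$. If $\tau>1/4$ the claim is trivial. Otherwise (6) shows that the right side of (4) is below $c'$, and hence $\|\hat\beta-\beta_0\|\le14\tau/c'$. ∎

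**Proof of Theorem 3.** *Upper bound in (a).* Replace (2) by
$$w_b=\frac{p_b^+-p_b^-}{p_b^+(1-p_b^-)}\in[0,1],$$
with $0/0=0$. Then $V\le S$, and (7) and (8) give $S\ge cn\omega^2(F,\tau)$. Lemma 1 with constant $\rho$ gives (4) with $F$ in place of $F_n$. The proofs of Theorems 1(a) and 2(a) are unchanged.

*Lower bound in (a).* Divide $[0,1]^q$ into $M=k^q$ equal cubes. Fix a smooth function with values in $[0,1]$, supported inside the unit cube and equal to one on a subcube. Let $\psi_j$ be its rescaled copy on the $j$th cube. For $\xi\in\{0,1\}^M$ put
$$g_\xi=\delta\sum_j\xi_j\psi_j,\qquad\delta=c_0k^{-s}.$$
For small $c_0\le1$ these functions lie in $\mathcal G$. Each $\psi_j$ equals zero on a fixed fraction of its cube and one on another. Therefore
$$d_1(g_\xi,g_{\xi'})\ge c\delta\|\xi-\xi'\|_1/M.$$

We use Assouad's lemma [17, Section 2.7] in the following form. Write $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. If $\mathsf h^2(P_\xi,P_{\xi'})\le1/4$ whenever $\xi$ and $\xi'$ differ in one coordinate, then every $\hat\xi$ has $E\|\hat\xi-\xi\|_1\ge M/4$ under the uniform prior. In particular, $\|\hat\xi-\xi\|_1\ge M/8$ with probability at least $1/7$. Taking $g_{\hat\xi}$ nearest to $\tilde g$ gives
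$$P\{d_1(\tilde g,g_\xi)\ge c\delta\}\ge1/7. \tag{17}$$

Two Bernoulli laws have $\mathsf h^2$ at most the squared difference of their angles $\arcsin\sqrt p$. For neighboring $\xi,\xi'$ and known $F$, the $n$ observations therefore have
$$\mathsf h^2\le\kappa^2n\omega^2(F,\delta)/M.$$
Choose $k=\lceil C_3r_n(F)^{-1/s}\rceil$ with $C_3$ large. Then $cr_n(F)\le\delta\le r_n(F)$ and $\mathsf h^2\le\kappa^2C_3^{-q}\le1/4$. Now (17) proves the lower bound.

(b) Apply (a) to $F_n\in\mathcal U_n(F)$ for the lower bound. Theorem 2(a) gives the upper bound, because all members of $\mathcal U_n(F)$ have interpolant $F_n$.

For the remark on the linear model, take two slopes at distance $c\tau_n$ and error distribution $F_n$. By (6), their sample laws have $\mathsf h^2\le1/4$ for small $c$. Their total variation distance is then at most $1/2$, which gives the two-point lower bound. ∎

**Proof of Theorem 4.** (a) By (7),
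$$n\omega^2(F,\tau)\le4n\tau\sum_{I\in\Pi_\tau}\phi(I)^2=4\sum_{I\in\Pi_\tau}\frac{\tau}{|I|}\sigma_I^2 .$$
Cells of length $\tau$ contribute at most $J$ to the last sum. Longer cells belong to $\Pi$ and have $\sigma_I\le1$, so by Cauchy–Schwarz they contribute at most $\sqrt{J|\Pi|}$. Hence
$$n\omega^2(F,\tau)\le4J+C\sqrt{n^{1/3}J}. \tag{18}$$

Put $r=r_n(F_n)$ and $R=r/r_n(F)$, and assume $R\ge1$. Take $\tau\in\mathcal T\cap[r,2r)$. By (5), (6) and (9), $J\le Cr^{-q/s}$, while the left side of (18) is at least $\tfrac12R^{1+q/s}r^{-q/s}$. With (16), this gives
$$R^{1+q/s}\le C\big\{1+(n^{1/3}r^{q/s})^{1/2}\big\}\le Cn^{\frac{(s-q)_+}{3(2s+q)}} .$$
Thus $R\le C\Gamma_n$.

(b) For $s\le q$ this follows from Theorem 3(a). Let $s>q$. We construct a random $F$ whose atoms would be useful if known, but which the data cannot locate.

*The prior.* Put $K=\lceil n^{1/3}\rceil$ and divide $(-1/2,1/2]$ into equal intervals $A_1,\dots,A_K$. Let $F=1/4$ on $[-3/4,-1/2]$ and $F=3/4$ on $[1/2,3/4]$, with $\phi$ linear on $[-1,-3/4]$ and on $[3/4,1]$.

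Let $G_j^0$ be the uniform distribution function on the middle third of $A_j$. Independently for each $j$, let $G_j=G_j^0$ with probability $1/2$. Otherwise let $G_j$ be the distribution function of a point mass whose location is drawn from $G_j^0$. On $A_j$ set
$$F=p_j+\frac{G_j}{2K},\qquad p_j=\frac14+\frac{j-1}{2K}.$$

Use the functions $g_\xi$ above with $k=\lceil C_4n^{1/(2s+q)}\rceil$. Since $s>q$, we have $\delta<1/(3K)$ for large $n$. Let $P_\xi$ be the law of the sample averaged over $F$. For neighboring $\xi,\xi'$ we show that
$$\mathsf h^2(P_\xi,P_{\xi'})\le Cn\delta^2/M. \tag{19}$$

*One interval.* Condition on all $(T_i,Z_i)$. Put $u_i=T_i-g_\xi(Z_i)$ and $u_i'=T_i-g_{\xi'}(Z_i)$. If $T_i\in A_j$, the success probability is $p_j+G_j(u_i)/(2K)$ under $\xi$, and the same with $u_i'$ under $\xi'$. Responses from different intervals $A_j$ are therefore independent under both mixtures.

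Fix $j$. Let $m$ be the number of observations with $T_i\in A_j$. Let $W$ be the set of those whose $Z_i$ lies in the cube where $\xi$ and $\xi'$ differ. As reference law, take independent Bernoulli variables with means
$$x_i=p_j+G_j^0(u_i)/(2K)\in[1/4,3/4].$$
Put $\chi_i=(\Delta_i-x_i)/\{2Kx_i(1-x_i)\}$. Under the reference law, these variables are independent and centered, with variances at most $t=4/(3K^2)$. The two mixture densities are
$$\mathcal L=E_{G_j}\prod_i\big[1+\{G_j(u_i)-G_j^0(u_i)\}\chi_i\big],\qquad \mathcal L'=E_{G_j}\prod_i\big[1+\{G_j(u_i')-G_j^0(u_i)\}\chi_i\big].$$
The event $G_j=G_j^0$ shows that $\mathcal L\ge1/2$.

Expand both products. All factors in braces lie in $[-1,1]$. For a set $X$ of indices, the coefficient of $\prod_{i\in X}\chi_i$ in $\mathcal L-\mathcal L'$ thus has absolute value at most
$$\sum_{i\in X}E|G_j(u_i)-G_j(u_i')|=\sum_{i\in X}|G_j^0(u_i)-G_j^0(u_i')|\le3K\delta\,|X\cap W| .$$
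By orthogonality, the squared Hellinger distance for this interval is at most
$$2E(\mathcal L-\mathcal L')^2\le18K^2\delta^2\sum_Xt^{|X|}|X\cap W|^2\le18K^2\delta^2\,(|W|t+|W|^2t^2)(1+t)^m .$$
This is at most $24\delta^2|W|\exp(2mt)$.

*Summing over intervals.* Now average over the design. We have $P(T\in A_j)\le\kappa/K$ and $nt/K\le4/3$. The binomial moment generating function therefore gives $E\{|W|\exp(2mt)\}\le CE|W|$. Summed over $j$, the expectations $E|W|$ are at most $\kappa n/M$.

For $T_i\notin(-1/2,1/2]$, the success probability does not depend on the $G_j$, and its angle is Lipschitz in the index. These observations contribute at most $Cn\delta^2/M$. Squared Hellinger distance is subadditive over products, so (19) follows.

*Conclusion.* For large $C_4$, the right side of (19) is at most $1/4$. Hence (17) holds on average over $\xi$ and $F$, with $\delta\asymp n^{-s/(2s+q)}$.

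With prior probability tending to one, $F$ has at least $K/4$ atoms. For large $n$, some such $F$ and some $\xi$ therefore satisfy
$$P_{g_\xi,F}\{d_1(\tilde g,g_\xi)\ge c\delta\}\ge1/8.$$
At each atom, $\phi$ jumps by at least $1/(2K)$. Thus $\omega^2(F,\tau)\ge\tau/(16K)$, and (5) gives $r_n(F)\le Cn^{-2s/\{3(s+q)\}}$. Finally,
$$\frac{2s}{3(s+q)}-\frac{s}{2s+q}=\frac{s(s-q)}{3(s+q)(2s+q)},$$
so $\delta\ge c\,\Gamma_nr_n(F)$. ∎
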